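\documentclass[12pt]{amsart}
\usepackage[a4paper, margin=3cm]{geometry}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\FF}{\mathbb{F}}

\title[Code distances are not matroid invariants]{A short proof that code distances are not matroid or $q$-matroid invariants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{94B05, 05B35}
\keywords{Code distances, matroids, $q$-polymatroids, MDS codes, MRD codes.}

\begin{document}

\begin{abstract}
Camps-Moreno, Gorla, and L\'opez showed that the code distances of a linear code are not, in general, determined by its matroid, $q$-matroid, or $q$-polymatroid. We give a short, self-contained proof which requires no enumeration of subcodes or cosets. It uses two MDS codes in $\FF_7^6$ and two MRD codes in $\FF_2^{4\times 4}$. We also show that the matroid determines the code distances of all block codes over $\FF_q$ if and only if $q\leq 3$ and that, for every $q$, two codes in $\FF_q^{3\times 2}$ may have the same $q$-polymatroid on $\FF_q^2$ and different subcode distances.
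\end{abstract}

\maketitle

\section{Introduction}

Let $C$ be a linear code in $V=\FF_q^n$ with the Hamming metric, or in $V=\FF_q^{m\times n}$ with the rank metric. Many invariants of $C$, for example its weight distribution, can be read from a matroid in the first case and from a $q$-polymatroid in the second. Such invariants cannot tell apart two MDS codes, or two MRD codes, with equal parameters.

In~\cite{CGL25}, Camps-Moreno, Gorla, and L\'opez attach to $C$ its code distances $\alpha_i(C)$, which record the best minimum distance of an $i$-dimensional subcode or supercode of $C$. These were studied further in~\cite{DGR25,APV26}. The main result of~\cite{CGL25}, stated there as Theorems~3.17 and~3.27, is that the code distances are not invariants of the associated matroid, $q$-matroid, or $q$-polymatroid. Its proof depends on two numerical facts which are not derived in that paper. One is the value of $\alpha_3$ for a twisted Reed-Solomon code over $\FF_9$, a maximum over $820$ subcodes. The other, quoted from~\cite[Example~7.2]{BR17}, is the value of $\alpha_5$ for a binary MRD code, a maximum over $4095$ supercodes.

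In this paper, we prove the result from the definitions. We keep the strategy of~\cite{CGL25}, which is to compare a Reed-Solomon or Gabidulin code with another optimal code, and we choose the second code so that no search is needed. In the Hamming metric, the key fact is that two out of any three elements of $\FF_7^*$ have a square ratio. In the rank metric, it is an identity for $2\times 2$ matrices over $\FF_4$.

The codes that we use in this proof are not new; our contribution lies in the arguments. The block code comes from a complete $6$-arc in the projective plane over $\FF_7$, and such arcs are classical, see~\cite{H98}. Li and Yuan~\cite[Proposition~4.1]{LY26} count the MDS supercodes of two $[6,3,4]$ codes over $\FF_7$, as an application of a general counting formula. Their counts also imply the Hamming case of the result. The rank-metric code is the spread set of a Hughes-Kleinfeld semifield of order $16$~\cite{HK60}. Sheekey~\cite{S16} records that no spread set of a proper semifield of order $16$ lies in a $6$-dimensional code of minimum distance $3$. This is stronger than our Proposition~\ref{prop:MRD}, but we are not aware of an earlier computer-free proof of either statement. Counting the invertible maps in a coset by means of a determinant is an idea from the study of translation hyperovals, see~\cite[Section~3.6]{AS23}, where it is credited to Payne.

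Section~\ref{prelim} recalls the definitions. Section~\ref{main} contains the whole proof of the main result, Theorem~\ref{thm:main}. Section~\ref{fields} is a complement on the role of the base field. In Theorem~\ref{thm:fields} we find all the fields over which the matroid determines the code distances, and in Proposition~\ref{prop:allq} we give an example for $q$-polymatroids over an arbitrary finite field.

\section{Preliminaries}\label{prelim}

A {\bf code} is an $\FF_q$-linear subspace of $V$. The {\bf weight} of a vector in $\FF_q^n$ is its number of nonzero entries, and the weight of a matrix in $\FF_q^{m\times n}$, $n\leq m$, is its rank. We write $d_{\min}(C)$ for the least weight of a nonzero element of $C$. A $k$-dimensional code is {\bf MDS} if $k=n-d_{\min}(C)+1$ in the Hamming metric, and {\bf MRD} if $k=m(n-d_{\min}(C)+1)$ in the rank metric.

\begin{definition}[\cite{CGL25}]
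For $1\leq i\leq\dim V$, the {\bf $i$-th code distance} of a code $C\subseteq V$ is
$$\alpha_i(C)=\max\{d_{\min}(D)\ :\ \dim D=i,\ \text{and } D\subseteq C \text{ or } C\subseteq D\subseteq V\}.$$
It is called a {\bf subcode distance} when $i\leq\dim C$.
\end{definition}

The {\bf matroid} of $C\subseteq\FF_q^n$ assigns to each subset of $\{1,\ldots,n\}$ the rank of the corresponding columns of a generator matrix. A $k$-dimensional code is MDS exactly when any $k$ columns are independent. Hence MDS codes of the same length and dimension have the same matroid.

\begin{definition}[\cite{GJLR20}]\label{def:poly}
The {\bf $q$-polymatroid} of $C\subseteq\FF_q^{m\times n}$ assigns to each subspace $U\subseteq\FF_q^n$ the number
$$\rho_C(U)=\frac{\dim C-\dim\{X\in C\ :\ XU=0\}}{m}.$$
It is a {\bf $q$-matroid} if $\rho_C$ takes integer values.
\end{definition}

In~\cite{GJLR20}, a second $q$-polymatroid is obtained in the same way from the transposed code.

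\begin{remark}\label{rmk:uniform}
A $4$-dimensional code $C\subseteq\FF_2^{4\times 4}$ is MRD exactly when its nonzero elements are invertible. In this case $\rho_C(U)=1$ for all $U\neq 0$, and the same is true for the transposed code. So all the $q$-polymatroids of all these codes are one and the same $q$-matroid.
\end{remark}

We will use the next two standard codes for comparison.

\begin{example}\label{ex:RS}
Evaluating the polynomials of degree at most $2$ at six distinct elements of $\FF_7$ gives a {\bf Reed-Solomon code} $C_{RS}\subseteq\FF_7^6$, which is MDS of dimension $3$. The polynomials of degree at most $1$ give a $2$-dimensional subcode of minimum distance $5$. Hence $\alpha_2(C_{RS})\geq 5$.
\end{example}

\begin{example}\label{ex:Gab}
After choosing a basis of $\FF_{16}$ over $\FF_2$, the maps $x\mapsto ax$ with $a\in\FF_{16}$ form a {\bf Gabidulin code} $C_{Gab}\subseteq\FF_2^{4\times 4}$, which is MRD of dimension $4$. It lies in the $8$-dimensional code of the maps $x\mapsto ax+bx^2$, whose nonzero elements have at most two roots and thus rank at least $3$. Hence $\alpha_8(C_{Gab})\geq 3$.
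\end{example}

\section{Main result}\label{main}

In this section, we exhibit an MDS code and an MRD code which have the parameters of $C_{RS}$ and $C_{Gab}$, but violate the two inequalities above.

\subsection{Hamming distance}

\begin{proposition}\label{prop:MDS}
The code $C\subseteq\FF_7^6$ with generator matrix
$$G=(I\mid F)=\begin{pmatrix}
1&0&0&1&1&1\\
0&1&0&1&2&4\\
0&0&1&1&4&2
\end{pmatrix}$$
is MDS and has $\alpha_2(C)\leq 4$.
\end{proposition}

\begin{proof}
Since $2$ has order $3$ in $\FF_7^*$, the inverse of $F=(2^{ij})_{0\leq i,j\leq 2}$ is $\frac13(2^{-ij})$. Neither matrix has a zero entry, so by Cramer's rule every minor of $F$ is nonzero. Hence any three columns of $G$ are independent.

Let $g_1,g_2,g_3$ be the rows of $G$. Every $2$-dimensional subcode of $C$ has the form $D=\{uG : u\cdot x=0\}$ for some nonzero $x\in\FF_7^3$. If $x_i=0$ for some $i$, then $D$ contains $g_i$, which has weight $4$. Otherwise, since $\{1,2,4\}$ has index two in $\FF_7^*$, we have $x_j=cx_i$ for some $i\neq j$ and $c\in\{1,2,4\}$. Then $D$ contains $g_j-cg_i\neq 0$. One of the first three entries of this codeword is zero. So is one of the last three, because the entrywise quotient of two distinct rows of $F$ is a permutation of $(1,2,4)$. In both cases $d_{\min}(D)\leq 4$.
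\end{proof}

\subsection{Rank metric}

Let $\FF_4=\{0,1,\eta,\bar\eta\}$, where $\bar a=a^2$, and let $N(a)=a\bar a$ and $\Tr(a)=a+\bar a$ be the norm and trace to $\FF_2$. Notice that $\bar a=a^{-1}$ for $a\neq 0$. A bar acts entrywise on vectors and matrices, and $\tr$ is the trace of a matrix.

We identify $\FF_2^{4\times4}$ with the space of $\FF_2$-linear endomorphisms of $\FF_4^2$. Each of them can be written uniquely as
\begin{equation}\label{eq:LM}
f(v)=Lv+M\bar v,\qquad L,M\in\FF_4^{2\times 2}.
\end{equation}
Indeed, $f(v)$ and $f(\eta v)$ determine $Lv$ and $M\bar v$, and there are $2^{16}$ pairs $(L,M)$. In this subsection, $C$ is the binary code formed by the maps
$$R(a,b)=\begin{pmatrix} a&\eta\bar b\\ b&\bar a\end{pmatrix},\qquad a,b\in\FF_4.$$
Since $\det R(a,b)=N(a)+\eta N(b)$ vanishes only for $a=b=0$, the code $C$ is MRD of dimension $4$.

\begin{lemma}\label{lem:two}
Let $f$ be as in~\eqref{eq:LM}, where $M$ is invertible and has no zero entry. Then $f+C$ contains at least two invertible maps.
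\end{lemma}

\begin{proof}
Let $Y=Y(a,b)=M^{-1}(L+R(a,b))$ and $\tau(v)=\overline{Yv}$. Then $f+R(a,b)$ sends $v$ to $M\,\overline{(1+\tau)v}$, and $(1+\tau)^2=1+\tau^2=I+\bar YY$. Therefore $f+R(a,b)$ is invertible if and only if
$$\delta(a,b):=\det(I+\bar YY)=1+\tr(\bar YY)+N(\det Y)$$
is nonzero.

Write $L=(l_{ij})$. The determinant of $Y$ depends on $a$ only through the product $(l_{11}+a)(l_{22}+\bar a)$. This function of $a$ is not injective: it has two zeros if $l_{11}\neq\bar l_{22}$, and it equals $N(l_{11}+a)$ otherwise. So we may fix $a$ and $c\neq 0$ such that $\det Y(a+c,b)=\det Y(a,b)$ for all $b$.

Write $M^{-1}=\left(\begin{smallmatrix}x&y\\ z&w\end{smallmatrix}\right)$, so that $xyzw\neq 0$. We have $Y(a+c,b)=Y(a,b)+A$ and $Y(a,b)=Y(a,0)+B$, where
$$A=\begin{pmatrix} xc&y\bar c\\ zc&w\bar c\end{pmatrix}\qquad\text{and}\qquad
B=\begin{pmatrix} yb&\eta x\bar b\\ wb&\eta z\bar b\end{pmatrix}.$$
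Hence, up to a summand which does not depend on $b$, the sum $\delta(a+c,b)+\delta(a,b)$ equals
\begin{align*}
\tr(\bar BA+\bar AB)
&=\Tr\bigl(x\bar yc\bar b+\bar\eta\bar zw\bar cb+\bar wy\bar c\bar b+\bar\eta\bar xzcb\bigr)\\
&=\Tr\bigl(cx\bar y(1+\eta\kappa)\,\bar b\bigr)+\Tr\bigl(cw\bar y(1+\bar\eta\kappa)\,b\bigr),
\qquad \kappa=\frac{yz}{xw}.
\end{align*}
For the second equality we conjugated the two middle terms. Since $M$ is invertible, $\kappa$ is $\eta$ or $\bar\eta$, so exactly one of $1+\eta\kappa$ and $1+\bar\eta\kappa$ is zero. Thus $b\mapsto\delta(a+c,b)+\delta(a,b)$ is a nonconstant affine function $\FF_4\to\FF_2$, and it equals $1$ for two values of $b$. Each of them gives an invertible element of $f+C$.
\end{proof}

\begin{proposition}\label{prop:MRD}
The MRD code $C\subseteq\FF_2^{4\times 4}$ has $\alpha_8(C)\leq 2$.
\end{proposition}

\begin{proof}
Suppose that $D\supseteq C$ has dimension $8$ and $d_{\min}(D)\geq 3$. Let $f\in D\setminus C$ be written as in~\eqref{eq:LM}. For $v\neq 0$, the map $C\to\FF_4^2$, $R\mapsto Rv$, is injective, hence bijective. So each of the $15$ nonzero vectors lies in the kernel of an element of $f+C$. Each of these kernels contains at most one nonzero vector. Therefore at most one of the $16$ elements of $f+C$ is invertible.

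Moreover, $M$ is invertible. Indeed, if $M\bar v=0$ with $v\neq 0$, then the element of $f+C$ which vanishes at $v$ also vanishes at $\eta v$. By Lemma~\ref{lem:two}, $M$ has a zero entry.

It follows that, as $f$ ranges over $D$, the matrices $M$ form a $4$-dimensional $\FF_2$-space, whose $15$ nonzero elements are invertible and have a zero entry. Taking either column maps this space injectively, hence bijectively, to $\FF_4^2$. So each of the four entries vanishes on exactly three nonzero elements. This is a contradiction, since $4\cdot 3<15$.
\end{proof}

We can now deduce~\cite[Theorems~3.17 and~3.27]{CGL25}.

\begin{theorem}\label{thm:main}
In general, the code distances of a block code are not determined by its matroid, and those of a rank-metric code are not determined by its $q$-matroid or $q$-polymatroid. More precisely:
\begin{enumerate}
\item There are two $3$-dimensional MDS codes in $\FF_7^6$ with the same matroid and different values of $\alpha_2$.
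\item There are two $4$-dimensional MRD codes in $\FF_2^{4\times 4}$ with the same $q$-polymatroid, which is a $q$-matroid, and different values of $\alpha_8$.
\end{enumerate}
\end{theorem}

\begin{proof}
For (1), compare Example~\ref{ex:RS} with Proposition~\ref{prop:MDS}. For (2), compare Example~\ref{ex:Gab} with Proposition~\ref{prop:MRD} and use Remark~\ref{rmk:uniform}.
\end{proof}

\section{Dependence on the base field}\label{fields}

Theorem~\ref{thm:main}, like the examples in~\cite{CGL25}, uses one field for each metric. In this section, we let the field vary. It is observed in~\cite{CGL25} that the matroid of a binary code determines all of its invariants. The next theorem settles the other fields.

\begin{theorem}\label{thm:fields}
The code distances of every block code over $\FF_q$ are determined by $q$ and the matroid of the code if and only if $q\leq 3$.
\end{theorem}

\begin{proof}
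Over $\FF_2$ and $\FF_3$, two matrices of full row rank with the same column matroid differ by row operations and multiplication of columns by nonzero scalars, see~\cite{BL76,S79}. So two codes with the same matroid are related by a linear isometry of $\FF_q^n$, and their code distances agree.

Let $q\geq 4$ and let $p_0,\ldots,p_q\in\FF_q^2$ be column vectors representing the points of the projective line. Let $\pi$ be a permutation of $\{0,\ldots,q\}$. For $i=0,\ldots,q$ in this order, put $i$ copies of $p_i$ in a matrix $A$ and $q-i$ copies of $p_{\pi(i)}$ in a matrix $B_\pi$. Let $C_\pi$ be the code of length $q(q+1)$ generated by
$$\begin{pmatrix}A&0\\0&B_\pi\end{pmatrix}.$$
The rank of a set of columns of $B_\pi$ depends only on how many indices $i$ it involves, so the matroid of $C_\pi$ does not depend on $\pi$.

If $\pi$ is the identity, then each $p_i$ occurs $q$ times in $(A\mid B_\pi)$. This matrix generates a subcode whose nonzero codewords have exactly $q$ zeros, hence $\alpha_2(C_\pi)\geq q^2$.

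Now let $\pi$ be a transposition and suppose that $\alpha_2(C_\pi)\geq q^2$. Then there are $g,h\in\FF_q^{2\times 2}$ such that $(gA\mid hB_\pi)$ generates a $2$-dimensional code whose nonzero codewords have at most $q$ zeros. Each block has more than $q$ columns, so $g$ and $h$ are invertible. Each of the $q+1$ points is represented by at most $q$ columns, hence by exactly $q$. The point $\langle gp_i\rangle$ occurs $i$ times in the first block, so it occurs $q-i$ times in the second, that is, $\langle gp_i\rangle=\langle hp_{\pi(i)}\rangle$. Thus $h^{-1}g$ induces $\pi$ on the projective line. It fixes $q-1\geq 3$ points, so it is a scalar matrix, a contradiction.
\end{proof}

If one does not ask for a $q$-matroid, then there is a very small rank-metric example, which works over every field and involves only a subcode distance.

\begin{proposition}\label{prop:allq}
For every $q$, the codes
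$$C_1=\left\{\begin{pmatrix}a&b\\ b&c\\ 0&0\end{pmatrix} : a,b,c\in\FF_q\right\}
\quad\text{and}\quad
C_2=\left\{\begin{pmatrix}a&b\\ c&0\\ 0&c\end{pmatrix} : a,b,c\in\FF_q\right\}$$
have $\rho_{C_1}=\rho_{C_2}$ on the subspaces of $\FF_q^2$, while $\alpha_2(C_1)=2$ and $\alpha_2(C_2)=1$.
\end{proposition}

\begin{proof}
Both codes have dimension $3$. For $0\neq v\in\FF_q^2$, the spaces $C_1v=\FF_q^2\times 0$ and $C_2v=\FF_q\times\langle v\rangle$ have dimension $2$. Hence $\rho_{C_1}=\rho_{C_2}$.

Let $t^2+\lambda t+\mu\in\FF_q[t]$ be irreducible. On the subcode of $C_1$ defined by $c=-\lambda b-\mu a$, the minor $ac-b^2=-(b^2+\lambda ab+\mu a^2)$ vanishes only at zero, so $\alpha_2(C_1)=2$. Every $2$-dimensional subcode of $C_2$ contains a nonzero matrix with $c=0$, so $\alpha_2(C_2)=1$.
\end{proof}

\begin{remark}
Proposition~\ref{prop:allq} concerns only the $q$-polymatroid of Definition~\ref{def:poly}, and not that of the transposed code. For $q$-matroids we prove the result only for $q=2$ and for $\FF_q$-linear matrix codes, which is the case treated in~\cite{CGL25}.
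\end{remark}

\end{document}
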